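\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\xf}{\mathbf x}
\newcommand{\yf}{\mathbf y}
\newcommand{\zf}{\mathbf z}
\newcommand{\LL}{\mathcal L}
\newcommand{\WW}{\mathcal W}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=(\alph*)}

\begin{document}

\title{Sharp complexity bounds for $\beta$-expansions in separated bases, and online denoising in every base}
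\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abadie and B\"olcskei bounded the excess of the Kolmogorov complexity of a $\beta$-expansion over that of the binary expansion of the same number. We find the exact worst-case rate of this excess, after their normalization, on every subshift. This requires $\beta\in(1,2)$ to be exponentially separated, which holds for all algebraic bases and fails only on a set of Hausdorff dimension zero. If, in addition, distinct words of equal length have distinct values, we show that an A/D converter with comparator tolerance $\eps$ has a worst-case rate of order $\eps$, and we compute the leading constant for all but countably many thresholds. Finally, for every $\beta\in(1,2)$, we determine the least excess that online re-encoding with a given computable, nondecreasing look-ahead can guarantee, up to constant factors and a logarithmic term.

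\tableofcontents

\section{Introduction}

The cost of storing a real number to a given accuracy is measured by the algorithmic complexity of the prefixes of its expansion \cite{LV}. Among integer bases, the choice of base does not affect this cost \cite{St}. In a base $\beta\in(1,2)$, a number typically has many expansions. This freedom makes A/D conversion robust to an imprecise comparator \cite{DDGV}, but it also lets the digits record noise. Abadie and B\"olcskei \cite{AB} gave upper bounds on the resulting excess of complexity, and removed the excess when $\beta$ is a Pisot number. Under a separation hypothesis on $\beta$, we replace their bounds by an exact formula, which also takes into account any constraints on the blocks of digits. We then show how to remove the excess in every base while the digits are still arriving.

\subsection{Notation}

We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $\log=\log_2$. A \emph{word} is a finite binary sequence, $|u|$ is the length of a word $u$, and $\mathsf e$ is the empty word. The words $u0$ and $u1$ are the \emph{children} of $u$. Infinite sequences are in boldface, and $\xf_{1:n}$ is the $n$-prefix of $\xf$. The cardinality of a set $A$ is $\#A$, and the Lebesgue measure of $J\subseteq\R$ is $|J|$.

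A \emph{subshift} is a nonempty closed set $X\subseteq\{0,1\}^\N$ that the left shift maps into itself. We denote by $\LL_n(X)$ the set of $n$-prefixes of its elements. It contains every block of length $n$ of every element of $X$.

Implied constants may depend on $\beta$ and on other fixed data, but not on $n$. In upper bounds they do not depend on the number being expanded or on its expansion.

\subsection{$\beta$-expansions}

Fix $\beta\in(1,2)$, and put $\ell:=1/(\beta-1)$ and $I_\beta:=[0,\ell]$. The map $\pi(\xf):=\sum_{i\ge1}\xf_i\beta^{-i}$ sends $\{0,1\}^\N$ onto $I_\beta$, and $\xf$ is called a $\beta$-expansion of $\pi(\xf)$. Let $\Omega_\beta:=\pi^{-1}([0,1])$. For a word $u$ of length $n$ and $s\in\R$, define the \emph{value} and the \emph{remainder}
\[
v(u):=\sum_{i=1}^n u_i\beta^{n-i},\qquad r_u(s):=\beta^ns-v(u).
\]
Then $u$ is a prefix of an expansion of $s$ if and only if $r_u(s)\in I_\beta$. Moreover,
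\begin{equation}\label{eq:concat}
v(uw)=\beta^{|w|}v(u)+v(w).
\end{equation}

Let $M_\beta(u)$ be the lexicographically largest word with the same length and value as $u$. We say that $\beta$ has \emph{no multiplicities} if distinct words of equal length have distinct values. In that case $M_\beta$ is the identity. This applies to transcendental and rational bases, and to $\sqrt2$.

For a subshift $X$, let
\[
D_n(X):=\{v(u):u\in\LL_n(X)\},\qquad \rho_\beta(X):=\lim_{n\to\infty}\bigl(\#D_n(X)\bigr)^{1/n}.
\]
By \eqref{eq:concat}, $\#D_n(X)$ is submultiplicative, so the limit exists and is an infimum. For the full shift $X=\{0,1\}^\N$ we write $D_n$ and $\rho_\beta$, and we set $D_0:=\{0\}$. The intervals $d+I_\beta$, $d\in D_n$, cover $\beta^nI_\beta$, so $\rho_\beta\ge\beta$.

\begin{definition}
The base $\beta$ is \emph{(exponentially) separated} if there is $c>0$ such that, for infinitely many $n$, distinct elements of $D_n$ are at least $c^n$ apart.
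\end{definition}

This is the weak exponential separation condition of \cite{BF}, and it allows multiplicities. Every algebraic base is separated, and the bases that are not separated form a set of Hausdorff dimension zero \cite{Ho}.

\subsection{Algorithmic complexity}

We denote by $K[u|\beta]$ the plain Kolmogorov complexity of $u$, with the binary expansion of $\beta$ as an oracle. Put $n(\beta):=\lceil n\log_\beta2\rceil$, so that $2^n\le\beta^{n(\beta)}<2^{n+1}$. For $\xf\in\Omega_\beta$, let $\yf$ be the greedy binary expansion of $\pi(\xf)$. If $\pi(\xf)>1$, we use the fractional part of $\pi(\xf)$ instead. The \emph{excess} of $\xf$ and its rates are
\begin{gather*}
e_n(\xf):=K[\xf_{1:n(\beta)}|\beta]-K[\yf_{1:n}|\beta],\\
\underline\Delta_\beta(\xf):=\liminf_{n\to\infty}\frac{e_n(\xf)}n,\qquad
\bar\Delta_\beta(\xf):=\limsup_{n\to\infty}\frac{e_n(\xf)}n .
\end{gather*}
As in \cite{AB}, we write $M_\beta\xf$ in place of $\xf$ when the word $\xf_{1:n(\beta)}$ is replaced by $M_\beta(\xf_{1:n(\beta)})$. The words $M_\beta(\xf_{1:n})$ need not be prefixes of one sequence. For the golden ratio, for instance, $M_\beta(01)=01$ and $M_\beta(011)=100$.

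\subsection{Main results}

It is shown in \cite{AB} that the rates are nonnegative. The two main upper bounds of that paper, for $\xf\in\Omega_\beta$, are
\begin{align}
\bar\Delta_\beta(\xf)&\le\log_\beta(2/\beta)&&\text{for almost every }\beta,\label{eq:AB1}\\
\bar\Delta_\beta(M_\beta\xf)&\le\log_\beta(\mathcal M(\beta)/\beta)&&\text{for algebraic }\beta.\label{eq:AB2}
\end{align}
Here $\mathcal M(\beta)$ is the Mahler measure: the leading coefficient of the minimal polynomial of $\beta$ over $\Z$, times the moduli of its roots outside the unit circle. Our first result is a single exact bound that contains both.

\begin{theorem}\label{thm:main}
Let $\beta\in(1,2)$ be separated and let $X$ be a subshift. Then
\[
0\le\underline\Delta_\beta(M_\beta\xf)\le\bar\Delta_\beta(M_\beta\xf)\le\max\Bigl\{0,\ \log_\beta\frac{\rho_\beta(X)}\beta\Bigr\}
\]
for all $\xf\in X$. For some $\xf\in X$, both rates equal the right-hand side.
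\end{theorem}

Taking for $X$ the closure of the shift orbit of $\xf$ gives a bound adapted to each sequence. For example, in a separated base, $\bar\Delta_\beta(M_\beta\xf)=0$ whenever $\xf$ has at most $\beta^{n+o(n)}$ distinct blocks of length $n$. The full shift gives the following.

\begin{corollary}\label{cor:full}
Let $\beta\in(1,2)$ be separated. Then
\[
\max_{\xf\in\Omega_\beta}\underline\Delta_\beta(M_\beta\xf)=\max_{\xf\in\Omega_\beta}\bar\Delta_\beta(M_\beta\xf)=\log_\beta(\rho_\beta/\beta).
\]
\end{corollary}

Thus the constant in \eqref{eq:AB1} is optimal. For algebraic $\beta$ one has $\rho_\beta\le\min\{2,\mathcal M(\beta)\}$ \cite{BV}, so the corollary implies \eqref{eq:AB2} and is strictly stronger whenever $\mathcal M(\beta)>2$. If $\beta$ has multiplicities, then also $\rho_\beta<2$. For example, the root $\beta\approx1.14$ of $T^6-T^5+T^4+T^3-T^2-T-1$ has $\mathcal M(\beta)\approx2.50$. The bound \eqref{eq:AB2} is then about $6.0$, while the true value is below $4.3$.

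The upper bound in Theorem \ref{thm:main} rests on Shmerkin's theorem on self-similar measures \cite{Sh}. Without multiplicities, the counting estimate we need follows quickly from that theorem, which Jordan and Rapaport \cite{JR} use in a related way for ergodic measures. With multiplicities, the closest work is that of Barral and Feng \cite[Theorem 1.4]{BF}. They treat the full shift, and the counting exponent for that case is implicit in their inequalities (5.9) and (5.10). Theorem \ref{thm:main} adds arbitrary subshifts in the presence of multiplicities, and sequences that attain the bound. The recent proofs of the exact overlaps conjecture \cite{KK,OA} need no separation, but they concern typical points, whereas we need an estimate at every point. We do not remove the separation hypothesis from Theorem \ref{thm:main}.

\subsection{Application: tolerance and denoising in A/D conversion}

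Both digits can follow a word exactly when its remainder lies in $S_\beta:=[1/\beta,\ell/\beta]$. An imprecise comparator is described by a \emph{window} $W=[a,b]\subseteq S_\beta$, whose length is its \emph{tolerance}. On input $s\in I_\beta$, after writing the word $u$, the converter may write $0$ if $r_u(s)\le b$, and may write $1$ if $r_u(s)\ge a$. Its possible outputs form a subshift $X_W$, and we put
\[
E_\beta(W):=\sup_{\xf\in X_W}\bar\Delta_\beta(\xf).
\]

For $t\in S_\beta$, let $t^0_1:=\beta t$ and $t^1_1:=\beta t-1$. For $i\in\{0,1\}$, continue with $t^i_{j+1}:=\beta t^i_j$ if $t^i_j<t$, and with $t^i_{j+1}:=\beta t^i_j-1$ if $t^i_j>t$. We call $t$ \emph{regular} if neither sequence reaches $t$. Every $t\notin\Q(\beta)$ is regular. For regular $t$, define
\[
F_\beta(t):=\sum_{j\ge1}\beta^{-j}\bigl(t^0_j-t^1_j\bigr).
\]

\begin{theorem}\label{thm:tolerance}
Let $\beta\in(1,2)$ be separated and have no multiplicities. There is $C=C(\beta)$ such that every window $W$ of length $\eps>0$ satisfies
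\[
\log_\beta\bigl(1+(\beta-1)\eps\bigr)\le E_\beta(W)\le C\eps .
\]
If $t$ is regular, then $F_\beta(t)>0$, and for windows containing $t$,
\[
E_\beta(W)=\frac{\eps}{F_\beta(t)\ln\beta}+o(\eps)\qquad\text{as }\eps\to0.
\]
\end{theorem}

For $W=S_\beta$ the lower bound equals $\log_\beta(2/\beta)$. In these bases, therefore, \eqref{eq:AB1} is the rate of the worst admissible comparator, and better comparators reduce it linearly.

The assumption on multiplicities cannot be dropped. If $\beta$ is the golden ratio and $W$ contains the midpoint $\beta/2$ of $S_\beta$, then every concatenation of the blocks $100$ and $011$ is a possible output on the computable input $\beta/2$. Random blocks give $E_\beta(W)\ge\frac13\log_\beta2$, however short $W$ is.

We next turn to removing the excess. The map $M_\beta$ does this for Pisot bases \cite{AB}, but it may revise digits that it has already produced. We ask for digits that are final once written.

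\begin{definition}
Let $L:\N\to\N_0$ be nondecreasing. A \emph{denoiser with look-ahead $L$} is a map $\Phi:\{0,1\}^\N\to\{0,1\}^\N$ such that $\pi(\Phi\xf)=\pi(\xf)$ and $(\Phi\xf)_{1:n}$ depends only on $\xf_{1:n+L(n)}$. We put
\[
\Lambda(n):=\sum_{k=1}^n\beta^{-L(k)} .
\]
\end{definition}

The following theorem makes no assumption on the base.

\begin{theorem}\label{thm:online}
For every $\beta\in(1,2)$ there are constants $c,C>0$ such that the following holds for every nondecreasing $L$.
\begin{enumerate}
\item If $L$ is computable relative to $\beta$, there is a denoiser $\Phi$ with look-ahead $L$, computable relative to $\beta$, such that for all $\xf$,
\[
-O(1)\le e_n(\Phi\xf)\le C\Lambda(n)+O(\log n).
\]
\item For $L(n)=\lceil\log_\beta n\rceil$, this denoiser has excess $O(\log n)$. It produces $n$ digits with polynomially many arithmetic operations and comparisons in $\Q(\beta)$.
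\item For every denoiser $\Phi$ with look-ahead $L$, computable or not, there is $\xf\in\Omega_\beta$ such that for all $n\ge2$,
\[
e_n(\Phi\xf)\ge c\Lambda(n)-O(\log n).
\]
\end{enumerate}
\end{theorem}

So, in every base, replacing $M_\beta$ by the denoiser in (b) turns the right-hand side of \eqref{eq:AB2} into zero. For computable $L$, the rate zero can be guaranteed if and only if $L$ is unbounded. With a constant look-ahead $L$, the best guaranteed rate is of order $\beta^{-L}$, even in a Pisot base.

For computable $\beta$, Abadie and B\"olcskei \cite{AB0} turn a binary expansion into a $\beta$-expansion of the same complexity. This does not give a denoiser, because the binary digits of $\pi(\xf)$ do not depend continuously on $\xf$. Online conversion in real bases, without control of complexity, is studied in \cite{Fr}.

\subsection{Organisation of the paper}

Section \ref{sec:counting} reduces complexity bounds to counting. Sections \ref{sec:lower} and \ref{sec:upper} prove the two halves of Theorem \ref{thm:main}. Section \ref{sec:tolerance} proves Theorem \ref{thm:tolerance}. Section \ref{sec:online} proves Theorem \ref{thm:online} and depends only on Section \ref{sec:counting}. An algebraic lemma is proved in Appendix \ref{app}.

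\section{Counting and algorithmic complexity}\label{sec:counting}

For fixed $\beta$, the sign of an element of $\Q(\beta)$ is computable relative to $\beta$. Indeed, vanishing is decided with the minimal polynomial if $\beta$ is algebraic, and from the coefficients if $\beta$ is transcendental. A nonzero element can then be approximated until its sign is known. In particular, $M_\beta$ and $n\mapsto n(\beta)$ are computable relative to $\beta$.

We use two standard facts: $K[u|\beta]\le|u|+O(1)$, and fewer than $2^{g+1}$ words satisfy $K[u|\beta]<g$. The next lemma is the list argument of \cite{St,AB}.

\begin{lemma}\label{lem:list}
Let $\WW$ be a set of words that is decidable relative to $\beta$. Suppose that every interval of length $1$ contains the values of at most $N_k$ words of $\WW\cap\{0,1\}^k$. Let $s\in I_\beta$ have associated binary expansion $\yf$, and let $u\in\WW$ satisfy $|u|=k=n(\beta)$ and $r_u(s)\in I_\beta$. Then
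\[
-O(1)\le K[u|\beta]-K[\yf_{1:n}|\beta]\le\log N_k+O(\log n).
\]
\end{lemma}

\begin{proof}
Write $s=i+\sum_{j\ge1}\yf_j2^{-j}$ with an integer $0\le i\le\ell$, and let $\eta:=i+\sum_{j\le n}\yf_j2^{-j}$. Then $0\le s-\eta\le2^{-n}$, and hence
\begin{equation}\label{eq:list}
\beta^k\eta-\ell\le v(u)\le\beta^k\eta+2.
\end{equation}
The length of $u$ determines $n$, because $\log_\beta2>1$. Given $u$, the inequalities \eqref{eq:list} leave a computable list of $O(1)$ candidates for $\eta\in2^{-n}\Z$, and so for $\yf_{1:n}$. This proves the lower bound.

Given $i$ and $\yf_{1:n}$, they leave a computable list of at most $\min\{2^k,(\ell+3)N_k\}$ candidates for $u$ in $\WW$. The integer $i$ and the position of $u$ in this list have a self-delimiting code of length $\log N_k+O(\log n)$. This proves the upper bound.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $\mu$ be a probability measure on $\{0,1\}^\N$ under which each prefix of length $k$ has probability at most $2^{-g(k)}$. Then $\mu$-almost every $\zf$ satisfies $K[\zf_{1:k}|\beta]\ge g(k)-2\log k$ for all large $k$.
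\end{lemma}

\begin{proof}
The inequality fails at $k$ with probability at most $2/k^2$. Apply the Borel--Cantelli lemma.
\end{proof}

\section{Lower bound on the worst-case complexity}\label{sec:lower}

We construct the extremal sequence of Theorem \ref{thm:main}. The proof adapts the compactness argument that identifies the entropy of a subshift with its dimension and its complexity \cite{Fu,Si}. Here we count values instead of words.

\begin{proposition}\label{prop:extremal}
Let $\beta\in(1,2)$, and let $X$ be a subshift with $\rho:=\rho_\beta(X)>1$. There is $\xf\in X$ such that for all $k\in\N$,
\[
K[M_\beta(\xf_{1:k})|\beta]\ge k\log\rho-2\log k-3 .
\]
Consequently, $e_n(M_\beta\xf)\ge n\log_\beta(\rho/\beta)-O(\log n)$.
\end{proposition}

\begin{proof}
Call a word $u$ of length $k\ge1$ \emph{simple} if $K[M_\beta(u)|\beta]<k\log\rho-2\log k-3$. The number $c_k$ of values of simple words of length $k$ is at most $\rho^k/(4k^2)$.

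Suppose that every element of $X$ has a simple prefix. By compactness, there is $m$ such that every element has one of length at most $m$. Since $\sum_{k\le m}c_k\rho^{-k}<1$, we can choose $\tau\in(1,\rho)$ with $\sum_{k\le m}c_k\tau^{-k}\le1$.

Let $b_n$ be the number of values of concatenations of simple words with total length $n$. Set $b_0=1$ and $b_n=0$ for $n<0$. By \eqref{eq:concat}, $b_n\le\sum_{k\le m}c_kb_{n-k}$ for $n\ge1$, so $b_n\le\tau^n$ by induction.

As $X$ is shift-invariant, every word in $\LL_n(X)$ is a concatenation of simple words followed by a word of length less than $m$. Hence $\#D_n(X)\le2^m\tau^n$, which contradicts $\tau<\rho$. So some $\xf\in X$ has no simple prefix.

The last assertion follows from $n(\beta)\log\rho\ge n\log_\beta\rho$ and $K[\yf_{1:n}|\beta]\le n+O(1)$.
\end{proof}

\section{Upper bound on the complexity of $\beta$-expansions}\label{sec:upper}

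\subsection{Counting when all sums are distinct}

We use the following form of Shmerkin's theorem.

\begin{theorem}[{\cite[Theorem 6.2 and Lemma 1.7]{Sh}}]\label{thm:Sh}
Let $B>1$, and let $A\subset\R$ be finite with $\#A\ge2$. Suppose there is $c>0$ such that, for infinitely many $j$, the sums $\sum_{i=1}^ja_iB^{j-i}$ given by distinct elements of $A^j$ are at least $c^j$ apart. Let $\mu$ be the law of $\sum_{i\ge1}a_iB^{-i}$, with the $a_i$ independent and uniform on $A$. Then for every $0<\alpha<\min\{1,\log_B\#A\}$ there is $C$ such that $\mu(J)\le C|J|^\alpha$ for all intervals $J$.
\end{theorem}

If $N$ elements of $A^j$ have their sums in one interval of length $1$, then some interval of length $O(B^{-j})$ has $\mu$-measure at least $N(\#A)^{-j}$. Choosing $\alpha$ within $\log_B2$ of its upper limit, we obtain
\begin{equation}\label{eq:freecount}
N\le C\bigl(2\max\{1,\#A/B\}\bigr)^j,
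\end{equation}
where $C$ depends only on $A$ and $B$. This also holds trivially when $\#A=1$.

\subsection{Counting in the presence of multiplicities}

We reduce the general case to \eqref{eq:freecount} by setting aside the differences that later digits can cancel. Let
\[
H_m:=\{h\in D_m-D_m:\ \beta^jh\in D_j-D_j\text{ for some }j\in\N_0\}.
\]
This set is symmetric and contains $0$.

\begin{lemma}\label{lem:cancel}
For every $\beta\in(1,2)$ there is $d\in\N$ such that $\#H_m=O(m^d)$.
\end{lemma}

This is a standard use of Galois conjugates; compare \cite{AFKP}, \cite[Proposition 5.1]{BF} and \cite[Lemma 2.1]{CFMZ}. We give the proof in Appendix \ref{app}.

\begin{proposition}\label{prop:count}
Let $\beta$ be separated, let $m\in\N$, and let $V\subseteq D_m$ be nonempty. There is $C$ such that, for all $j$, every interval of length $1$ contains at most
\[
C\bigl(2\,\#H_m\max\{1,\beta^{-m}\#V\}\bigr)^j
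\]
distinct numbers of the form $\sum_{i=1}^jd_i\beta^{m(j-i)}$ with $d_1,\dots,d_j\in V$.
\end{proposition}

\begin{proof}
Put $B:=\beta^m$. As in Ruzsa's covering lemma, choose a maximal set $A\subseteq V$ in which no two distinct elements have their difference in $H_m$. By maximality, $V\subseteq A+H_m$.
\begin{enumerate}
\item Distinct elements of $A^j$ have distinct sums. Suppose that $(a_i)\ne(a'_i)$ have the same sum, and let $i$ be the first index with $a_i\ne a'_i$. Then
\[
\beta^{m(j-i)}(a_i-a'_i)\in D_{m(j-i)}-D_{m(j-i)}.
\]
So $a_i-a'_i\in H_m$, contrary to the choice of $A$.

\item These sums are exponentially separated. Let $n\ge m$ be such that distinct elements of $D_n$ are at least $c^n$ apart, where we may assume $c\le1$. For $j=\lfloor n/m\rfloor$, the sums lie in $D_{mj}\subseteq D_n$. By (a), they are at least $(c^{2m})^j$ apart. There are infinitely many such $j$, so \eqref{eq:freecount} applies to $A$.

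\item Every number in the statement can be written as
\[
\sum_{i=1}^ja_iB^{j-i}+\sum_{i=1}^jh_iB^{j-i},\qquad a_i\in A,\ h_i\in H_m.
\]
For each of the $(\#H_m)^j$ choices of $(h_i)$, the first sum must lie in a fixed interval of length $1$. The claim follows from \eqref{eq:freecount} and $\#A\le\#V$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Consequences for algorithmic complexity}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $m$. Consider the concatenations of words of $\LL_m(X)$ followed by any word of length less than $m$, and let $\WW$ be their image under $M_\beta$. Since $\LL_m(X)$ is finite, $\WW$ is decidable relative to $\beta$, even if $X$ is not computable. It contains $M_\beta(\xf_{1:k})$ for all $\xf\in X$ and all $k$.

Distinct words of $\WW$ of equal length have distinct values. Fix the final short word and apply Proposition \ref{prop:count} with $V=D_m(X)$. This shows that Lemma \ref{lem:list} applies with
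\[
N_k=C_m\bigl(2\,\#H_m\max\{1,\beta^{-m}\#D_m(X)\}\bigr)^{k/m}.
\]
Therefore, for every $\xf\in X$,
\[
0\le\underline\Delta_\beta(M_\beta\xf)\le\bar\Delta_\beta(M_\beta\xf)\le\frac{\log_\beta(2\,\#H_m)}m+\max\Bigl\{0,\frac{\log_\beta\#D_m(X)}m-1\Bigr\}.
\]
Letting $m\to\infty$ and using Lemma \ref{lem:cancel} gives the bound. If $\rho_\beta(X)\le\beta$, every $\xf\in X$ attains it. Otherwise the sequence of Proposition \ref{prop:extremal} does.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:full}]
It remains to find an extremal sequence in $\Omega_\beta$. Take $\xf$ from Proposition \ref{prop:extremal} for the full shift, and choose $p$ with $\beta^{-p}\ell\le1$. Then $0^p\xf\in\Omega_\beta$. The word $M_\beta(\xf_{1:k-p})$ is computable from $M_\beta(0^p\xf_{1:k-p})$, relative to $\beta$. The latter word therefore has complexity at least $k\log\rho_\beta-O(\log k)$, as required.
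\end{proof}

\section{Complexity of the output of an imprecise comparator}\label{sec:tolerance}

Fix a window $W=[a,b]$ of length $\eps>0$. Let $N_n:=\#\LL_n(X_W)$ and $\lambda:=\lim_nN_n^{1/n}$. Submultiplicativity gives $N_n\ge\lambda^n$. If $\beta$ has no multiplicities, then $\rho_\beta(X_W)=\lambda$, so our task is to estimate $\lambda$.

As in Hofbauer's construction \cite{Hof}, we attach to each word $u$ the closed interval $J_u$ of remainders that can occur after the converter has written $u$:
\begin{equation}\label{eq:tree}
J_{\mathsf e}=I_\beta,\qquad J_{u0}=\beta\bigl(J_u\cap(-\infty,b]\bigr),\qquad J_{u1}=\beta\bigl(J_u\cap[a,\infty)\bigr)-1.
\end{equation}
A word $u$ can be written if and only if $J_u\ne\emptyset$. Both of its children can be written if and only if $J_u$ meets $W$, and we then say that $u$ \emph{branches}. Moreover,
\begin{equation}\label{eq:length}
|J_{u0}|+|J_{u1}|=\beta\bigl(|J_u|+|J_u\cap W|\bigr).
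\end{equation}

\subsection{Uniform bounds}

\begin{lemma}\label{lem:lambdalower}
For every $\beta\in(1,2)$, we have $\lambda\ge\beta(1+(\beta-1)\eps)$.
\end{lemma}

\begin{proof}
We build a subtree with intervals $J'_u\subseteq J_u$. Start from $J'_{\mathsf e}:=[\beta a-1,\beta b]$ and use the recursion \eqref{eq:tree}. All intervals stay inside $J'_{\mathsf e}$, because $\beta r-1\le r\le\beta r$ for $r\in I_\beta$.

If $J'_u\supseteq W$, keep both children of $u$. Otherwise $J'_u$ lies in $(-\infty,b]$ or in $[a,\infty)$, and we keep one child that receives all of $J'_u$.

Let $P_n$ be the number of kept words of length $n$, and let $Q_n$ be the sum of $|J'_u|-\eps$ over these words. Put $g:=(\beta-1)\eps$. In both cases, the kept children of $u$ contribute to $Q_{n+1}$ the amount $\beta(|J'_u|-\eps)$, plus $g$ for each child. Hence
\[
Q_{n+1}=\beta Q_n+gP_{n+1}.
\]
Since $|J'_u|\le1+\beta\eps$, we also have $Q_n\le(1+g)P_n$ for all $n$. Together these give $Q_{n+1}\ge\beta(1+g)Q_n$. As $Q_0=1+g$, we conclude that $N_n\ge P_n\ge(\beta(1+g))^n$.
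\end{proof}

The upper bound is an estimate of Lasota--Yorke type \cite{LY}.

\begin{lemma}\label{lem:lambdaupper}
If $\beta$ has no multiplicities, then $\lambda\le\beta(1+C\eps)$, where $C$ depends only on $\beta$.
\end{lemma}

\begin{proof}
Fix $k$ with $k+1\le\beta^k/2$.
\begin{enumerate}
\item We claim that there is $\delta=\delta(\beta)>0$ with the following property. If $\eps\le\delta$, then the inputs in any interval of length at most $\delta$ produce at most $k+1$ words of length $k$ in total.

Otherwise, by compactness, there are windows shrinking to a point $t$ and intervals shrinking to a point $s$ that all produce the same $k+2$ words. The rules of the converter are closed conditions, so the window $\{t\}$ produces all these words on input $s$. For this window and this input, a word has two continuations only if its remainder is $t$. As there are no multiplicities, at most one word of each length has remainder $t$. So there are at most $k+1$ words of length $k$, a contradiction.

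\item Let $\eps\le\delta$ and put $\Sigma_n:=\sum_{|u|=n}|J_u|$. Cutting each $J_u$ into pieces of length at most $\delta$ and using (a), we get
\[
N_{n+k}\le\tfrac12\beta^k(N_n+\Sigma_n/\delta).
\]
From \eqref{eq:length} and $N_{n+i}\le2^iN_n$, we get
\[
\Sigma_{n+k}\le\beta^k\Sigma_n+k2^k\eps N_n .
\]
Put $A:=k2^{k+1}$ and $V_n:=\Sigma_n+A\eps N_n$. The two inequalities give
\[
V_{n+k}\le\beta^k(1+A\eps/\delta)V_n,
\]
and hence $\lambda^k\le\beta^k(1+A\eps/\delta)$.
\end{enumerate}
For $\eps>\delta$, it suffices to use $\lambda\le2$.
\end{proof}

\subsection{The leading constant}

The next lemma is analogous to the first-order formulas for escape rates through small holes \cite{KL}. We prove it directly.

\begin{lemma}\label{lem:lambdafirst}
Suppose that $\beta$ has no multiplicities and that $t$ is regular. Then $F_\beta(t)>0$, and $(\lambda/\beta-1)/\eps\to1/F_\beta(t)$ as $\eps\to0$ with $t\in W$.
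\end{lemma}

\begin{proof}
Fix $k$, and let $\eps$ be so small that $|t^i_j-t|>2\beta^k\eps$ for $i\in\{0,1\}$ and $j\le k$. Implied constants in this proof depend only on $\beta$.
\begin{enumerate}
\item For $\zeta>\lambda$, give each word $u$ with $J_u\ne\emptyset$ the probability $\zeta^{-|u|}/G$, where $G:=\sum_{n\ge0}N_n\zeta^{-n}$. Note that $G\to\infty$ as $\zeta\downarrow\lambda$. Let $p$ be the probability that $u$ branches. Counting children, and summing \eqref{eq:length}, we obtain
\begin{equation}\label{eq:balance}
\zeta(1-1/G)=1+p,\qquad \zeta\bigl(\E|J_u|-\ell/G\bigr)=\beta\bigl(\E|J_u|+\E|J_u\cap W|\bigr).
\end{equation}
In particular, $p\to\lambda-1$ as $\zeta\downarrow\lambda$.

\item The \emph{right age} of $u$ is $|u|-|w|$, where $w$ is the longest branching word such that $w0$ is a prefix of $u$. It is infinite if there is no such $w$. We claim that if $u$ has right age $j\le k$, then the right endpoint $r$ of $J_u$ is within $\beta^j\eps$ of $t^0_j$, and $u$ has exactly one child of right age $j+1$.

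For $j=1$, we have $r\in\beta W$, which gives the first assertion. If the first assertion holds for $j\le k$, then $r$ lies outside $W$, on the same side of $t$ as $t^0_j$. If $r<a$, the only child is $u0$, which has right endpoint $\beta r$ and right age $j+1$. If $r>b$, the child $u1$ has right endpoint $\beta r-1$ and right age $j+1$, while $u0$, if it can be written, has right age $1$. The claim follows by induction.

Thus the right age equals $j\le k$ with probability $p\zeta^{-j}$. The probability that it exceeds $k$ tends to $\lambda^{-k}\le\beta^{-k}$ as $\zeta\downarrow\lambda$. Exchanging the roles of the digits defines the \emph{left age}, and the same statements hold for left endpoints and $t^1_j$.

\item If $u$ branches and both ages are at most $k$, then $J_u$ meets $W$ and has no endpoint in $W$, so $J_u\supseteq W$. For $\zeta$ close to $\lambda$, part (b) therefore gives
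\begin{align*}
\E|J_u\cap W|&=\eps\bigl(p+O(\beta^{-k})\bigr),\\
\E|J_u|&=\sum_{j\le k}p\zeta^{-j}(t^0_j-t^1_j)+O(k\eps+\beta^{-k}).
\end{align*}
Inserting this in \eqref{eq:balance} and letting $\zeta\downarrow\lambda$, we find
\[
\frac{\lambda/\beta-1}\eps\Bigl((\lambda-1)\sum_{j\le k}\lambda^{-j}(t^0_j-t^1_j)+O(k\eps+\beta^{-k})\Bigr)=\lambda-1+O(\beta^{-k}).
\]
\end{enumerate}
By Lemmas \ref{lem:lambdalower} and \ref{lem:lambdaupper}, the quotient $(\lambda/\beta-1)/\eps$ is positive and bounded, and $\lambda\to\beta$ as $\eps\to0$. Let $\theta$ be a limit point of the quotient as $\eps\to0$. Passing to this limit and then letting $k\to\infty$ gives $\theta F_\beta(t)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tolerance}]
Here $M_\beta$ is the identity and $\rho_\beta(X_W)=\lambda>\beta$. By Theorem \ref{thm:main}, $E_\beta(W)=\log_\beta(\lambda/\beta)$. Now apply Lemmas \ref{lem:lambdalower}, \ref{lem:lambdaupper} and \ref{lem:lambdafirst}.
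\end{proof}

\section{An online algorithm to control complexity}\label{sec:online}

In this section $\beta\in(1,2)$ is arbitrary. Looking ahead by $L$ digits simulates a comparator with tolerance about $\beta^{-L}$. The example of the golden ratio shows that a fixed window can fail, because many words may branch on the same input. We therefore give each word its own window, and spread these windows evenly.

\subsection{Construction of the denoiser}

Put
\[
\kappa:=|S_\beta|/4,\qquad q_n:=\lfloor\kappa\beta^{L(n)}/\ell\rfloor,\qquad S':=[1/\beta+\kappa,\,1/\beta+3\kappa].
\]
The sequence $q_n$ is nondecreasing, and $S'$ is the middle half of $S_\beta$.

We define new, possibly empty, intervals $J_z\subseteq I_\beta$ by induction on $|z|$, starting from $J_{\mathsf e}:=I_\beta$. A word $z$ is \emph{long} if $J_z\supseteq S'$. The \emph{cell} of a long word $z$ is the leftmost interval $[j\kappa,(j+1)\kappa)$, $j\in\Z$, contained in $v(z)+S'$. It exists because $|S'|=2\kappa$.

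If $q_n=0$, we set $J_z:=I_\beta$ for all $z\in\{0,1\}^n$. If $q_n\ge1$, we first choose a window $W_z=[a_z,b_z)\subseteq S_\beta$ for each word $z$ of length $n-1$.
\begin{enumerate}
\item If $z$ is not long, then $J_z$ misses at least one of the intervals $[1/\beta,1/\beta+\kappa)$ and $[1/\beta+3\kappa,1/\beta+4\kappa)$. Let $W_z$ be the first one that it misses.
\item Divide each cell into $q_n$ half-open \emph{slots} of equal length. List the long words of length $n-1$ with that cell in lexicographic order, and assign the slots to them cyclically. If $z$ receives the slot $T$, let $W_z:=T-v(z)$.
\end{enumerate}
Then we set
\[
J_{z0}:=\beta\bigl(J_z\cap(-\infty,b_z)\bigr),\qquad J_{z1}:=\beta\bigl(J_z\cap[a_z,\infty)\bigr)-1.
\]
These intervals lie in $I_\beta$ because $W_z\subseteq S_\beta$. All endpoints belong to $\Q(\beta)$, so the construction is computable relative to $\beta$ whenever $L$ is. The denoiser is Algorithm \ref{alg}.

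\begin{algorithm}[ht]
\caption{Denoiser with look-ahead $L$}\label{alg}
\begin{algorithmic}[1]
\Require $\xf\in\{0,1\}^\N$
\State $z\gets\mathsf e$
\For{$n=1,2,\dots$}
  \State $\hat s\gets\sum_{i\le n+L(n)}\xf_i\beta^{-i}$
  \If{$q_n=0$} $d\gets\xf_n$
  \ElsIf{$r_z(\hat s)\ge a_z$} $d\gets1$
  \Else{} $d\gets0$
  \EndIf
  \State write $d$, and set $z\gets zd$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Let $s=\pi(\xf)$. Every prefix $z$ of the output of Algorithm \ref{alg} satisfies $r_z(s)\in J_z$. In particular, the algorithm is a denoiser with look-ahead $L$.
\end{lemma}

\begin{proof}
As long as $q_n=0$, the output copies the input and the claim is clear. Let $q_n\ge1$, and assume the claim for the prefix $z$ of length $n-1$. At step $n$,
\[
0\le r_z(s)-r_z(\hat s)\le\ell\beta^{-L(n)}\le\kappa/q_n\le b_z-a_z.
\]
So $r_z(s)\ge a_z$ if $d=1$, and $r_z(s)<b_z$ if $d=0$. In both cases $r_{zd}(s)\in J_{zd}$. As the remainders stay bounded, the output is an expansion of $s$.
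\end{proof}

\subsection{Counting the possible outputs}

Define
\[
\ZZ_n(s):=\{z\in\{0,1\}^n:r_z(s)\in J_z\},\qquad Z_n:=\max_{s\in\R}\#\ZZ_n(s),
\]
and put $C_0:=2\ell/\kappa=8\beta/(2-\beta)$. All long words of length $n$ with the cell $[j\kappa,(j+1)\kappa)$ belong to $\ZZ_n(j\kappa\beta^{-n})$. Hence
\begin{equation}\label{eq:cell}
\text{at most $Z_n$ long words of length $n$ share a cell.}
\end{equation}

\begin{lemma}\label{lem:Z}
For all $n$, we have $Z_n\le(n+1)\exp(C_0\Lambda(n))$.
\end{lemma}

\begin{proof}
Since $Z_0=1$, it suffices to show that
\[
Z_n\le(1+C_0\beta^{-L(n)})Z_{n-1}+1.
\]
The parent of a word in $\ZZ_n(s)$ belongs to $\ZZ_{n-1}(s)$, so $Z_n\le2Z_{n-1}$. This settles the case $q_n=0$, in which $C_0\beta^{-L(n)}>1$.

Let $q_n\ge1$. A word $z\in\ZZ_{n-1}(s)$ has two children in $\ZZ_n(s)$ only if $r_z(s)\in J_z\cap W_z$. Then $z$ is long, and its slot contains $\beta^{n-1}s$. Exactly one slot contains this point. By \eqref{eq:cell} and the cyclic assignment, that slot belongs to at most $\lceil Z_{n-1}/q_n\rceil$ words. Thus
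\[
Z_n\le Z_{n-1}+Z_{n-1}/q_n+1,
\]
and we conclude with $1/q_n\le C_0\beta^{-L(n)}$.
\end{proof}

A binary prefix determines the input only approximately, so we must also count the outputs of nearby inputs. Fix $R\ge2\ell$ with $(R+1)/\beta\le R-\ell$, and let
\[
\NN_n(s):=\{z\in\{0,1\}^n:J_z\ne\emptyset,\ |r_z(s)|\le R\}.
\]

\begin{lemma}\label{lem:near}
Uniformly in $s\in\R$, we have $\#\NN_n(s)=O\bigl(n^2\exp(C_0\Lambda(n))\bigr)$.
\end{lemma}

\begin{proof}
The parent $z$ of a word in $\NN_n(s)$ satisfies $J_z\ne\emptyset$ and
\begin{equation}\label{eq:parent}
|r_z(s)|\le(R+1)/\beta\le R-\ell,
\end{equation}
so it lies in $\NN_{n-1}(s)$. If $z$ is not long, then $J_z$ lies on one side of $W_z$, and only one child of $z$ has a nonempty interval. The long words in $\NN_{n-1}(s)$ have their cells within distance $R+\ell$ of $\beta^{n-1}s$, and there are $O(1)$ such cells. By \eqref{eq:cell},
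\[
\#\NN_n(s)\le\#\NN_{n-1}(s)+O(Z_{n-1}).
\]
Sum over $n$ and apply Lemma \ref{lem:Z}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:online} (a) and (b)]
The set $\WW:=\{z:J_z\ne\emptyset\}$ is decidable relative to $\beta$, and it contains all output prefixes by Lemma \ref{lem:correct}. By Lemma \ref{lem:near}, we can apply Lemma \ref{lem:list} with $N_k=O(k^2\exp(C_0\Lambda(k)))$. The terms $\beta^{-L(k)}$ are nonincreasing, so
\[
\Lambda(n(\beta))\le(1+\log_\beta2)\Lambda(n).
\]
This proves (a).

Now let $L(n)=\lceil\log_\beta n\rceil$. Then $\Lambda(n)\le1+\ln n$, so the excess is $O(\log n)$ and the sets $\NN_k(s)$ have size polynomial in $k$.

Two words with the same cell have values at most $\ell$ apart. So if $z\in\NN_k(s)$ and $|r_z(s)|\le R-\ell$, then the window $W_z$ is determined by the words in $\NN_k(s)$ and their intervals. By \eqref{eq:parent}, the set $\NN_{k+1}(s)$ and its intervals are determined in the same way. This takes polynomially many operations, the index of a cell being found by bisection.

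At step $n$ of the algorithm, we compute these sets for $s=\hat s$ and $k=0,\dots,n-1$. The current word $z$ is also an output prefix for the input $\xf_{1:n+L(n)}0^\infty$. Hence $0\le r_z(\hat s)\le\ell\le R-\ell$, and we obtain $W_z$. This proves (b).
\end{proof}

\subsection{Optimality of the look-ahead}

The lower bound is a volume argument, in the spirit of the data-rate theorems of control theory \cite{NFZE}.

\begin{proposition}\label{prop:converse}
Let $\Phi$ be a denoiser with look-ahead $L$, and put
\[
\gamma_i:=\frac{2/\beta-1}{1+\ell(\beta^{L(i)}-1)}.
\]
There is $\xf\in\Omega_\beta$ such that $e_n(\Phi\xf)\ge\sum_{i\le n(\beta)}\log(1+\gamma_i)-O(\log n)$.
\end{proposition}

\begin{proof}
Choose $p\in\N$ with $\beta^{-p}\ell\le1$, and let $Y:=0^p\{0,1\}^\N\subseteq\Omega_\beta$. For a word $z$ of length $k\ge p$, put
\[
U_z:=\{v(\xf_{1:k+L(k)}):\xf\in Y,\ (\Phi\xf)_{1:k}=z\}.
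\]
For finite $U\subset\R$, put $f(U):=|U+[0,1]|$.
\begin{enumerate}
\item Let $d=v(\xf_{1:k+L(k)})\in U_z$, with $\xf$ as in the definition of $U_z$. Every continuation of this input word has the output prefix $z$. As $\Phi$ preserves $\pi$,
\[
d+I_\beta\subseteq\beta^{L(k)}(v(z)+I_\beta).
\]
So $U_z$ has diameter at most $\ell(\beta^{L(k)}-1)$, and
\begin{equation}\label{eq:width}
f(U_z)\le1+\ell(\beta^{L(k)}-1)\le\ell\beta^{L(k)}.
\end{equation}

\item Reading one more input digit replaces a set $U$ of values by $U':=\beta U+\{0,1\}$. We have
\[
U'+[0,1]=\beta U+[0,2]=\beta(U+[0,1])+[0,2-\beta].
\]
Hence $f(U')\ge\beta f(U)+2-\beta$ if $U\ne\emptyset$.

The set $U_{z0}\cup U_{z1}$ arises from $U_z$ by $1+L(k+1)-L(k)\ge1$ such steps. Let $w(z):=\beta^{-k-L(k)}f(U_z)$. We keep the additive gain of the first step only. Since $f$ is subadditive, \eqref{eq:width} gives
\[
w(z0)+w(z1)\ge(1+\gamma_k)w(z),\qquad w(z)\le\ell\beta^{-k}.
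\]

\item Fix a word $z^*$ of length $p$ with $w(z^*)>0$. Extend it at random, choosing each child with probability proportional to its weight $w$. By (b), a word $z$ of length $k\ge p$ occurs as a prefix with probability at most
\[
\frac{w(z)}{w(z^*)}\prod_{p\le i<k}(1+\gamma_i)^{-1}=O\Bigl(\beta^{-k}\prod_{i\le k}(1+\gamma_i)^{-1}\Bigr).
\]
Almost surely, every prefix of the random sequence $\zf$ is a prefix of an element of $\Phi(Y)$. This set is compact because $\Phi$ is continuous, so $\zf=\Phi\xf$ for some $\xf\in Y$. By Lemma \ref{lem:mass}, almost surely,
\[
K[\zf_{1:k}|\beta]\ge k\log\beta+\sum_{i\le k}\log(1+\gamma_i)-O(\log k).
\]
\end{enumerate}
Finally, take $k=n(\beta)$, and use $k\log\beta\ge n$ and $K[\yf_{1:n}|\beta]\le n+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:online} (c)]
Since $0<\gamma_i<1$, we have
\[
\log(1+\gamma_i)\ge\gamma_i\ge\frac{(2-\beta)(\beta-1)}\beta\,\beta^{-L(i)}.
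\]
Apply Proposition \ref{prop:converse} and use $n(\beta)\ge n$.
\end{proof}

\appendix

\section{Proof of the cancellation lemma}\label{app}

We prove Lemma \ref{lem:cancel}. If $H_m$ contains a nonzero element $v(u)-v(u')$, then by \eqref{eq:concat} the distinct words $u$ and $u'$ have extensions of equal length and equal value. So $H_m=\{0\}$ when $\beta$ has no multiplicities.

Otherwise $\beta$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. It is then an algebraic integer, say of degree $d$. Let $h\in H_m$. There are $j\ge0$ and polynomials $P,Q$ with coefficients in $\{-1,0,1\}$ such that
\[
h=P(\beta)=\beta^{-j}Q(\beta),\qquad \deg P<m,\quad\deg Q<j.
\]
Let $\sigma$ be an embedding of $\Q(\beta)$ in $\mathbb C$. If $|\sigma(\beta)|\le1$, the first expression gives $|\sigma(h)|\le m$. If $|\sigma(\beta)|>1$, the second gives $|\sigma(h)|\le1/(|\sigma(\beta)|-1)$.

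Under the Minkowski embedding, $\Z[\beta]$ is a lattice in $\R^d$, and $H_m$ lies in a ball of radius $O(m)$. Therefore $\#H_m=O(m^d)$.\qed

\end{document}
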